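# TetherFL: The Optimal Trade-off Between Anchor Age and Correction Bits in Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In cross-device federated learning, a client that appears only once can prefetch an *anchor* $\tau$ rounds early and download a short *correction* when its round arrives. We ask how much staleness a correction of $b$ bits per coordinate can undo. For convex objectives in high dimension, we show that the delay adds
$$\tau\cdot\min\{n,(\omega Q)^{2/3}\},\qquad \omega=(4^b-1)^{-1/2},$$
rounds to the minimax complexity. Here $n$ is the classical first-order complexity, and $Q$ is the ratio of the problem's radius to the precision at which the model matters. Our bounds match up to absolute constants for Lipschitz objectives, and for smooth objectives when cohorts are large or gradients are noisy. The lower bound holds for arbitrary encoders and decoders. The upper bound is attained by TetherFL, whose anchors are forecasts of the model. For an arbitrary sequence of clients the trade-off is different: the minimax regret is of order $\sqrt{T(1+4^{-b}\tau)}$.

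## 1. Introduction

A device that joins a federated training run for a single round has no copy of the model, and downloading one may take much longer than a round. DoCoFL (Dorfman et al., 2023) therefore splits the download. The parameter server (PS) notifies the client in advance, and the client fetches an old model, called the anchor. At its participation round, it receives only a compressed difference, called the correction.

This design has two resources: the length $\tau$ of the download window and the size $b$ of the correction. The analysis of DoCoFL links them through a factor $1+\omega\tau$ in the deterministic term of a non-convex rate, where $\omega$ is the relative compression error. That guarantee describes one algorithm, and it leaves a basic question open:

> *How old may the anchor be if the client also receives $b$ fresh bits per coordinate?*

For convex objectives, the two extremes are understood. With exact corrections and exact gradients, the classical $n$ rounds suffice. Without corrections, order $(\tau+1)n$ rounds are needed (Woodworth et al., 2018). One might expect a constant number of bits to recover only a constant factor of this loss. We show that it recovers a polynomial factor, and we determine that factor.

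**Contributions.**

- We introduce TetherFL, an accelerated method for which the delay costs $O(\tau\min\{n,(\omega Q)^{2/3}\})$ rounds. With one bit per coordinate, windows of $n^{2/3}$ rounds are free for Lipschitz objectives. Windows of $n^{1/3}$ rounds are free for smooth objectives with large cohorts.
- We prove that every protocol pays this cost, even with anchors of unlimited length, shared randomness and an uncompressed uplink. The result covers sub-bit corrections and has no logarithmic gap.
- We determine the minimax regret when the participating clients form an arbitrary sequence.

## 2. Background and Related Work

We review results on delay and on downlink compression, and then the techniques on which we build.

### 2.1 Stale vs. Fresh Information

**Delay.** Woodworth et al. (2018) characterize convex optimization when a query may depend only on sufficiently old replies. In online learning, delay raises the regret to order $\sqrt{(\tau+1)T}$ (Weinberger & Ordentlich, 2002). Neither model has a second, fast channel.

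**Prefetching.** After DoCoFL, Yan et al. (2025) studied prefetch scheduling, and Hu et al. (2026) studied differential coding on several timescales. Song et al. (2022) predict the model from its history, for clients that keep state. These works propose particular schemes.

### 2.2 Worst-case vs. Best Compressors

Lower bounds for compressed optimization, such as those of He et al. (2023), Gruntkowska et al. (2024) and Tyurin (2025), select an unfavorable compressor from a class, typically a sparsifier. We restrict only the number of bits, so the protocol may choose the best code. For example, its anchors may contain all old gradients, which makes it very cheap to describe a point in their span.

### 2.3 Techniques and Comparison

Our upper bound combines stochastic acceleration (Lan, 2012), randomized smoothing (Duchi et al., 2012), and communication of a sample by rejection sampling (Harsha et al., 2010). Hegazy et al. (2024) proposed using compression error as smoothing noise. The elastic term in our update resembles that of Zhang et al. (2015). Dahan & Levy (2023) also exploit slowly moving query points.

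The exponent $2/3$ is familiar from ball-oracle acceleration (Carmon et al., 2020). The closest algorithmic results are those of Bubeck et al. (2019) and Carmon et al. (2023), who obtain parallel depth $\tilde O(d^{1/3}Q^{2/3})$ for Lipschitz functions in dimension $d$. Our bound has $\omega^2$ in place of $d$.

The ball-oracle lower bound does not apply here, because a correction can move a client arbitrarily far. We start instead from the chain of Nemirovski (1994), smoothed as in Woodworth et al. (2018), and from the wall function of Bubeck et al. (2019). The new ingredient is to give each link of the chain its own wall, with decreasing slopes.

*Table 1: The term of the round complexity that is due to the delay.*

| Correction | Cost | Source |
|---|---|---|
| None, large $d$ | $\Theta(\tau n)$ | Woodworth et al. (2018) |
| None, Lipschitz objective | $\tilde O(\tau d^{1/3}Q^{2/3})$ | follows from Carmon et al. (2023) |
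| $b$ bits per coordinate, large $d$ | $\Theta(\tau\min\{n,(\omega Q)^{2/3}\})$ | this work |

## 3. TetherFL

We first define the problem. We then describe the method in §3.1 and state the upper and lower bounds in §3.2.

**Design Goal.** The PS should be able to predict, long in advance, where it will need a gradient. The correction then has to describe only the prediction error.

**Preliminaries.** Norms are Euclidean, $\mathbb B=\{w\in\mathbb R^d:\|w\|\le R\}$, and $\Pi$ is the projection onto $\mathbb B$. The letter $C$ denotes sufficiently large absolute constants.

**Assumption 3.1.** The objective $f:\mathbb R^d\to\mathbb R$ is convex, $M$-Lipschitz and $\beta$-smooth, where one of $M,\beta$ may be infinite. It attains its minimum $f^*$ in $\mathbb B$. A client that queries $w$ obtains, using fresh randomness, a vector $g$ with $\mathbb Eg\in\partial f(w)$ and $\mathbb E\|g-\mathbb Eg\|^2\le\sigma^2$.

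The variance $\sigma^2$ covers the sampling of both the client and its data.

**Definition 3.2.** Let $\tau\ge0$ be an integer and let $b>0$. In a *$(\tau,b)$-protocol*, all parties share a random seed, and $S$ new clients participate in each round. Each client of round $t$ receives two messages of its own:

- an *anchor* of any length, computed from the seed and the replies of rounds up to $t-\tau-1$;
- a *correction* from a fixed set of at most $2^{bd}$ messages, computed from the seed and the replies of rounds up to $t-1$.

The client maps these messages and the seed to one query point, and returns the resulting gradient uncompressed. All maps are arbitrary measurable functions.

Let $T^*$ be the least number of rounds in which some $(\tau,b)$-protocol, on every instance of Assumption 3.1, outputs $w$ with $f(w)-f^*\le\varepsilon$ with probability at least $2/3$.

Put $\omega=(4^b-1)^{-1/2}$. For an accuracy $\delta>0$, define
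$$\rho_\delta=\max\Big\{\frac\delta M,\sqrt{\frac\delta\beta}\Big\},\qquad Q_\delta=\frac R{\rho_\delta},\qquad n_\delta=\min\Big\{\frac{M^2R^2}{\delta^2},\sqrt{\frac{\beta R^2}\delta}\Big\},$$
$$\Gamma_\delta=\min\{n_\delta,(\omega Q_\delta)^{2/3}\}.$$
We omit the subscript when $\delta=\varepsilon$. Zero-mean noise of size $\rho_\delta$ in the model increases the expected loss by at most $\delta$. We have $n=Q^2$ when $\beta=\infty$, and $n=Q$ when $M=\infty$.

### 3.1 Overview

An accelerated method queries a slowly moving average of a fast sequence $z_k$. We tether $z_k$ to its own moving average $\bar z_k$. Given a gradient $g_k$, a step size $\eta>0$ and a stiffness $\kappa\in(0,1]$, the update is
$$z_k=\Pi\Big(\frac{z_{k-1}+\kappa\bar z_{k-1}-\eta g_k}{1+\kappa}\Big),\qquad \bar z_k=(1-\kappa)\bar z_{k-1}+\kappa z_k.\tag{1}$$
The tether costs only a constant factor in the convergence rate, and it keeps $z_k$ close to $\bar z_k$ on average. The PS forecasts its future queries by pretending that $z$ will stay at the current $\bar z$.

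**Parameter Server.** The PS runs stages with $\delta=2^i\varepsilon/160$, from the largest $i$ for which $Q_\delta\ge1$ down to $i=0$. The first stage starts at the origin, and each later stage starts at the previous output. A stage uses
$$m=\lceil4n_\delta\rceil,\qquad\alpha=\frac4m,\qquad\eta=\frac{R^2}{m\delta},\qquad r=\frac{\rho_\delta}{4\omega},$$
$$\kappa=\min\Big\{1,\frac{(\omega Q_\delta)^{2/3}}m\Big\},\qquad B=\Big\lceil\frac{\sigma^2R^2/\delta^2+Q_\delta^2}{Sm}\Big\rceil.$$

> **Algorithm 1: TetherFL, one stage**
>
> **Input:** $y_0\in\mathbb B$. Set $z_0=\bar z_0=y_0$.
>
> For $k=1,\dots,m$:
>
> 1. Set $x_k=(1-\alpha)y_{k-1}+\alpha z_{k-1}$.
> 2. If $r\ge R$, use the anchor $A_k=0$. Otherwise, if $k=1$ or $\|x_k-A_k\|>r$, *deploy* the forecast $A_l=\bar z_{k-1}+(1-\alpha)^{l-k}(x_k-\bar z_{k-1})$ for all $l\ge k$, and wait $\tau$ rounds.
> 3. For $B$ *active* rounds, send each client a correction encoding $x_k-A_k$. Let $g_k$ be the mean of the $SB$ replies.
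> 4. Apply (1), and set $y_k=(1-\alpha)y_{k-1}+\alpha z_k$.
>
> **Output:** $\frac1m\sum_{k=1}^my_k$.

**Client.** The client prefetches $(A_k,\rho_\delta)$, adds the decoded correction to $A_k$, and queries the resulting point. With the code of Lemma A.2, this point is nearly distributed as $\mathcal N(x_k,\rho_\delta^2I/d)$.

This is a $(\tau,b)$-protocol. At the start of round $t-\tau$, the PS assigns the anchors of round $t$ on the assumption that no deployment will intervene. If one does intervene, round $t$ is a waiting round and those anchors are not used.

### 3.2 Theoretical Guarantee

The following theorems are proved in Appendices A and B.

**Theorem 3.3 (Upper bound).** *Let $Q\ge1$ and $U=n+(\sigma^2R^2/\varepsilon^2+Q^2)/S$. If $d\ge8(1+\omega^2)\ln(CSU)$, then TetherFL guarantees*
$$T^*=O\Big(n+\frac{\sigma^2R^2}{S\varepsilon^2}+\tau\Gamma+\frac{Q^2}S\Big).$$

**Theorem 3.4 (Lower bound).** *If $\Gamma\ge128$ and $d\ge C\big(\omega^2+n^4(1+\omega^{-2})\big)\ln\big(2Sn(\tau+1)\big)$, then*
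$$T^*=\Omega\Big(n+\frac{\sigma^2R^2}{S\varepsilon^2}+\tau\Gamma\Big).$$
*The term $\tau\Gamma$ is necessary even for identical clients with exact gradients.*

The terms have the following meaning:

- The first two are the complexity with neither delay nor compression.
- The term $\tau\Gamma$ is the cost of staleness, and is the only one that depends on $\tau$ or $b$. The PS must wait for about $\Gamma$ successive generations of anchors.
- The term $Q^2/S$ comes from the gradient variance caused by compression. It is dominated by the first two terms in each case of the next corollary.

The corollaries assume the hypotheses of both theorems.

**Corollary 3.5.** *If $\beta=\infty$, or $S\ge Q$, or $\sigma^2\ge\beta\varepsilon$, then*
$$T^*=\Theta\Big(n+\frac{\sigma^2R^2}{S\varepsilon^2}+\tau\min\{n,(\omega Q)^{2/3}\}\Big).$$

Indeed, the three cases give $Q^2=n$, $Q^2/S\le Q\le n$, and $Q^2\le\sigma^2R^2/\varepsilon^2$, respectively. Up to a constant, the second case includes every run with at least as many clients per round as rounds.

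**Corollary 3.6.** *Let $\sigma=0$ and $b\ge1$. The longest window for which $T^*=O(n)$ is of order $(2^bn)^{2/3}$ when $\beta=\infty$. It is of order $(4^bn)^{1/3}$ when $M=\infty$ and $S\ge n$.*

In both cases, three more bits per coordinate quadruple the window.

**Corollary 3.7.** *For $b\le1$, we have $\Gamma=\Theta(\min\{n,(Q^2/b)^{1/3}\})$. Corrections therefore begin to reduce the delay term at $b\asymp n^{-2}$ when $\beta=\infty$, and at $b\asymp n^{-1}$ when $M=\infty$.*

*Proof Sketch.* Divide a stage into $J$ intervals and take $\kappa=J/m$. The tether keeps $z_k$ within about $R/\sqrt J$ of $\bar z_k$. The iterates of one interval have total weight about $1/J$ in the query point, so the forecast errs by about $R/J^{3/2}$. A correction multiplies this error by about $\omega$. The result is at most $\rho$ when $J\approx(\omega Q)^{2/3}$.

For the lower bound, take random orthonormal vectors $v_1,\dots,v_H$ with span $V$, and let $c=4/\omega$. The hard function is a regularized version of
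$$\max_k\big\{a_k-\langle v_k,x\rangle+c\,(H+1-k)\operatorname{dist}(x,V)\big\},\qquad a_1>a_2>\cdots.$$
To uncover $v_{k+1}$, a query must make $\langle v_k,x\rangle$ at least of order $c\operatorname{dist}(x,V)$. A correction of $bd$ bits cannot specify a new direction that accurately, so each link has to wait for a new anchor. The slope $cH$ of the walls and the depth $R/\sqrt H$ of the minimum allow $H\approx\Gamma$. ∎

The anchors need not be exact. Forecasts lie in $\mathbb B$, so they can be rounded to within $r/2$ using $\log_2(1+16\omega Q_\delta)$ bits per coordinate. Deploying whenever the unrounded forecast errs by more than $r/2$ then changes only the constants.

## 4. Arbitrary Client Participation

DoCoFL requires a participation process that gives unbiased gradients in every round, and so does Assumption 3.1. We now drop this requirement.

Let $S=1$. The client of round $t$ holds a convex $M$-Lipschitz loss $f_t$ and a rule for selecting subgradients, both fixed arbitrarily in advance. It reconstructs a model $\hat w_t\in\mathbb B$ from its anchor and correction, and returns a subgradient of $f_t$ at $\hat w_t$. The regret is
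$$\mathbb E\sum_{t=1}^Tf_t(\hat w_t)-\min_{u\in\mathbb B}\sum_{t=1}^Tf_t(u).$$

**Theorem 4.1.** *For $0\le\tau<T$, $b>0$ and all sufficiently large $d$, the minimax regret of $(\tau,b)$-protocols is*
$$\Theta\Big(MR\sqrt{T(1+4^{-b}\tau)}\Big).$$

The proof is in Appendix C. The optimal method is update (1), with a stale $\bar z$ as the anchor. Each bit now divides the effective delay by four, and sub-bit corrections gain only a constant factor. The polynomial gains of Corollaries 3.6 and 3.7 thus have no counterpart for arbitrary client sequences.

## 5. Conclusion

We determined the cost of stale anchors in convex federated learning as a function of the correction size. It follows a two-thirds power law for sampled clients, and is governed by the effective delay $4^{-b}\tau$ for arbitrary clients. One tethered update attains both bounds. Appendix D lists the cases that remain open.

## A. Proof of Theorem 3.3

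We first analyze an *ideal run*, in which every client of step $k$ queries $x_k+\xi$ with an independent $\xi\sim\mathcal N(0,\rho_\delta^2I/d)$.

**Proposition A.1.** *In the ideal run, suppose that a stage starts with $\mathbb Ef(y_0)-f^*\le32\delta$. Then its output has expected suboptimality at most $16\delta$, and its expected number of deployments is $O(\Gamma_\delta)$.*

*Proof of Theorem 3.3.* The first stage has $Q_{2\delta}<1$, so $f(0)-f^*\le\min\{MR,\beta R^2\}<2\delta$. By induction, Proposition A.1 applies to every stage, and the final expected suboptimality is at most $\varepsilon/10$.

A stage has $mB\le5n_\delta+(\sigma^2R^2/\delta^2+Q_\delta^2)/S$ active rounds. Doubling $\delta$ divides each of $n_\delta$ and $Q_\delta$ by a factor in $[\sqrt2,4]$, so the sums over stages are geometric. In total there are $O(U)$ active rounds and, in expectation, $O(\Gamma)$ deployments. By two applications of Markov's inequality, with probability at least $0.8$ the ideal run ends within $O(U+\tau\Gamma)$ rounds at an $\varepsilon$-optimal point.

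Every active round has $\|x_k-A_k\|\le r$. Apply Lemma A.2 with fresh shared randomness for each of the $O(SU)$ active clients. By the assumption on $d$, the real and ideal runs can be coupled to agree with probability at least $0.9$. The real run, stopped after $O(U+\tau\Gamma)$ rounds, therefore succeeds with probability at least $0.7$. ∎

### A.1 Proof of Proposition A.1

**Smoothing.** Let $F(x)=\mathbb Ef(x+\xi)$. This function is convex and differentiable, and it inherits the constants $M$ and $\beta$. Moreover,
$$0\le F-f\le\min\{M\rho_\delta,\beta\rho_\delta^2/2\}\le\delta.\tag{2}$$
Given the past, a reply at step $k$ has mean $\nabla F(x_k)$. Its variance is at most $\sigma^2+\min\{M^2,\beta^2\rho_\delta^2\}\le\sigma^2+\delta^2/\rho_\delta^2$. By the choice of $B$, the error $\zeta_k=g_k-\nabla F(x_k)$ is conditionally centered and satisfies
$$\mathbb E\|\zeta_k\|^2\le m\delta^2/R^2=\delta/\eta.\tag{3}$$

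**One step.** Let $u$ minimize $F$ over $\mathbb B$. Put
$$E_k=F(y_k)-F(u)\ge0,\qquad s_k=z_k-z_{k-1},\qquad e_k=\|z_k-\bar z_{k-1}\|,\qquad e_0=0.$$
Since $y_k-x_k=\alpha s_k$,
$$F(y_k)-F(x_k)-\langle\nabla F(x_k),y_k-x_k\rangle\le\alpha\min\Big\{\frac{\beta\alpha}2\|s_k\|^2,\,2M\|s_k\|\Big\}\le\alpha\Big(\frac{\|s_k\|^2}{4\eta}+\delta\Big).$$
The last inequality has two cases. If $n_\delta=\sqrt{\beta R^2/\delta}$, then $\beta\alpha/2\le1/(4\eta)$. Otherwise $4M^2\eta\le\delta$, and we use $2M\|s_k\|\le\|s_k\|^2/(4\eta)+4M^2\eta$.

Convexity and $y_k=(1-\alpha)y_{k-1}+\alpha z_k$ now give
$$\frac{E_k-(1-\alpha)E_{k-1}}\alpha\le\langle g_k-\zeta_k,z_k-u\rangle+\frac{\|s_k\|^2}{4\eta}+\delta.$$
We bound the noise term by
$$-\langle\zeta_k,z_k-u\rangle\le-\langle\zeta_k,z_{k-1}-u\rangle+\eta\|\zeta_k\|^2+\frac{\|s_k\|^2}{4\eta}.$$
Applying Lemma A.3(a) and (3), we obtain
$$\frac{\mathbb E[E_k-(1-\alpha)E_{k-1}]}\alpha+\frac\kappa{2\eta}\mathbb Ee_k^2\le\frac{\mathbb E[\Phi_{k-1}-\Phi_k]}\eta+2\delta.$$

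**Summation.** We have $\Phi_0\le4R^2$, and (2) gives $\mathbb EE_0\le33\delta$. Summing over $k$ and dividing by $m$,
$$\frac1m\sum_{k=1}^m\mathbb EE_k+\frac{\kappa\delta}{2R^2}\sum_{k=1}^m\mathbb Ee_k^2\le\frac{\mathbb EE_0}{\alpha m}+4\delta+2\delta\le14.25\,\delta.$$
By convexity and (2), the output has expected suboptimality at most $16\delta$. By Cauchy–Schwarz,
$$\mathbb E\sum_{k=1}^me_k\le R\sqrt{29m/\kappa}.\tag{4}$$

**Counting deployments.** There are none if $r\ge R$, so assume $r<R$, that is, $\omega Q_\delta>1/4$. There are always at most $m\le5n_\delta$ deployments. If $\kappa=1$, then also $m\le(\omega Q_\delta)^{2/3}$, and we are done. So assume $\kappa m=(\omega Q_\delta)^{2/3}$.

Consider consecutive deployments at steps $i+1<j+1$. Let $D_k=x_k-A_k$, where $A$ is the earlier forecast. Then $D_{i+1}=0$ and $\|D_{j+1}\|>r$. For $k\ge i+1$,
$$x_{k+1}=(1-\alpha)x_k+\alpha z_k+\alpha(1-\alpha)s_k,\qquad A_{k+1}=(1-\alpha)A_k+\alpha\bar z_i.$$
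Subtracting,
$$D_{k+1}=(1-\alpha)D_k+\alpha(2-\alpha)(z_k-\bar z_i)-\alpha(1-\alpha)(z_{k-1}-\bar z_i).$$
Unrolling this recursion and using Lemma A.3(b),
$$r<3\alpha\sum_{k=i}^j\|z_k-\bar z_i\|\le3\alpha\big(1+\kappa(j-i)\big)\sum_{k=i}^je_k.$$

At most $\kappa m$ consecutive pairs have $j-i>1/\kappa$. Every other pair has $\sum_{k=i}^je_k>r/(6\alpha)$, and each index lies in at most two of the intervals $[i,j]$. By (4), the expected number of deployments is at most
$$1+\kappa m+\frac{12\alpha R}r\sqrt{\frac{29m}\kappa}\le1+\kappa m+\frac{1040\,\omega Q_\delta}{\sqrt{\kappa m}}=O\big((\omega Q_\delta)^{2/3}\big).\qquad∎$$

### A.2 Technical Lemmata

The first lemma is a fixed-length form of rejection sampling.

**Lemma A.2.** *For every $\rho>0$, there is a code with shared randomness and at most $2^{bd}$ messages that has the following property. On any input with $\|\Delta\|\le\rho/(4\omega)$, the law of the decoded vector is within total variation distance $3\exp(-d/(8(1+\omega^2)))$ of $\mathcal N(\Delta,\rho^2I/d)$.*

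*Proof.* Let $\vartheta=1/(10\omega^2)$ and $N=\lfloor2^{bd}\rfloor$. Let $L$ be the density of the target law with respect to $P_0=\mathcal N(0,(1+\vartheta)\rho^2I/d)$. A Gaussian integral gives
$$\chi:=\mathbb E_{P_0}L^2=\Big(\frac{1+\vartheta}{\sqrt{1+2\vartheta}}\Big)^d\exp\Big(\frac{d\|\Delta\|^2}{(1+2\vartheta)\rho^2}\Big).$$
Since $\|\Delta\|^2\le\vartheta\rho^2$ and $e^x\le1+2x$ on $[0,1]$,
$$\chi^{2/d}\le(1+\vartheta)\Big(1+\frac{4\vartheta}{1+\vartheta}\Big)=1+5\vartheta=4^b\Big(1-\frac1{2(1+\omega^2)}\Big).$$
Hence $\chi/N\le2\exp(-d/(4(1+\omega^2)))$. It suffices to achieve distance $2\sqrt{\chi/N}$, and for this we may assume $\chi\le N$.

The shared randomness is a list of $N$ independent samples from $P_0$. The encoder accepts each sample with probability $\min\{1,L/\Lambda\}$, where $\Lambda=\sqrt{\chi N}$. It sends the first accepted index, or the index $1$ if none is accepted. Put
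$$q=\mathbb E_{P_0}(L-\Lambda)_+\le\frac{\chi}{4\Lambda}=\frac14\sqrt{\chi/N}.$$
Each sample is accepted with probability $(1-q)/\Lambda$. So none is accepted with probability at most $\Lambda/(N(1-q))\le\frac43\sqrt{\chi/N}$. An accepted sample has density $\min\{L,\Lambda\}/(1-q)$, which is within distance $q$ of the target. Adding the two errors proves the claim. ∎

The second lemma describes the tether.

**Lemma A.3.** *Run (1) from $z_0=\bar z_0\in\mathbb B$ with arbitrary vectors $g_k$, and define $s_k,e_k$ as above. For $u\in\mathbb B$, let $\Phi_k=\frac12\|z_k-u\|^2+\frac12\|\bar z_k-u\|^2$. Then:*

*(a) $\eta\langle g_k,z_k-u\rangle\le\Phi_{k-1}-\Phi_k-\frac12\|s_k\|^2-\frac\kappa2e_k^2$.*

*(b) $\|z_k-\bar z_i\|\le e_k+\kappa\sum_{i<l<k}e_l$ for $0\le i\le k$.*

*Proof.* The optimality condition of the projection is
$$\eta\langle g_k,z_k-u\rangle\le\langle z_{k-1}-z_k,z_k-u\rangle+\kappa\langle\bar z_{k-1}-z_k,z_k-u\rangle.$$
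The right-hand side equals
$$\tfrac12\big(\|z_{k-1}-u\|^2-\|z_k-u\|^2-\|s_k\|^2\big)+\tfrac\kappa2\big(\|\bar z_{k-1}-u\|^2-\|z_k-u\|^2-e_k^2\big).$$
Part (a) follows because $\|\bar z_k-u\|^2\le(1-\kappa)\|\bar z_{k-1}-u\|^2+\kappa\|z_k-u\|^2$.

For $i<k$, part (b) follows from $\|\bar z_l-\bar z_{l-1}\|=\kappa e_l$ and the triangle inequality. For $i=k$, we have $\|z_k-\bar z_k\|=(1-\kappa)e_k$. ∎

## B. Proof of Theorem 3.4

**The hard function.** Let $H=\lfloor\Gamma/64\rfloor\ge2$, and let $v_1,\dots,v_H$ be a uniformly random orthonormal frame. Let $P_j$ be the projection onto the orthogonal complement of $v_1,\dots,v_j$. Set
$$c=\frac4\omega,\qquad\gamma=\frac R{4H^{3/2}},\qquad\lambda=\frac{2(1+c^2H)}\gamma,\qquad a_k=(2H+1-k)\gamma.$$
For $p\in\mathbb R_+^H$, write $|p|=\sum_kp_k$. Let $\mathcal D_j$ be the compact convex set of pairs $(p,u)\in\mathbb R_+^H\times\mathbb R^d$ with
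$$|p|\le1,\qquad\|u\|\le c\sum_k(H+1-k)p_k,\qquad|\langle u,v_i\rangle|\le\frac{|p|}{2H}\quad\text{for } i\le j.$$
Define
$$\Psi_x(p,u)=\sum_kp_k\big(a_k-\langle v_k,x\rangle\big)+\langle u,x\rangle-\frac{\|p\|^2+\|u\|^2}{2\lambda},\qquad h(x)=\max_{\mathcal D_H}\Psi_x.$$
Let $h_j(x)$ be the maximum of $\Psi_x$ over the pairs in $\mathcal D_j$ that have $p_k=0$ for all $k>j$. The function $h_j$ depends only on $v_1,\dots,v_j$. Our objective is $f=\varepsilon h/(H\gamma)$, with exact gradients.

**The function is admissible.** It is convex, being a maximum of affine functions. The maximizer $(p,u)$ is unique, and $\nabla h(x)=\mathcal A(p,u)$, where $\mathcal A(p,u)=u-\sum_kp_kv_k$. The same formula holds for $h_j$. In particular, $\|\nabla h\|\le1+cH$.

The maximizer is the projection of $\lambda((a,0)+\mathcal A^\top x)$ onto $\mathcal D_H$, and $\|\mathcal A\|\le\sqrt2$. Hence $h$ is $2\lambda$-smooth. The Lipschitz and smoothness constants of $f$ are therefore at most
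$$\frac{4\varepsilon}R\big(\sqrt H+cH^{3/2}\big)\qquad\text{and}\qquad\frac{64\varepsilon}{R^2}\big(H^2+c^2H^3\big).$$
These are at most $M$ and $\beta$, because $H\le n/64$ and $cH^{3/2}\le Q/128$.

Taking $(p,u)=0$ shows that $h\ge0$. The point $x^*=\frac R{\sqrt H}\sum_kv_k$ lies in $\mathbb B$, and every $(p,u)\in\mathcal D_H$ satisfies
$$\Psi_{x^*}(p,u)\le|p|\Big(2H\gamma-\frac R{\sqrt H}+\frac R{2\sqrt H}\Big)=0.$$
So $f^*=f(x^*)=0$.

**The delay term.** Let $\theta=\min\{c/2,\,1/(2cH^2)\}$, and note that $\theta\le1$. Call a point $x$ *$j$-good* if
$$\langle v_j,x\rangle\le\frac2\omega\|P_jx\|\qquad\text{and}\qquad|\langle v_i,x\rangle|\le\theta\|P_jx\|\quad\text{for all }i>j.\tag{5}$$

Consider a protocol with $(H-1)(\tau+1)$ rounds, and divide them into $H-1$ blocks of length $\tau+1$. In a *virtual run*, answer the queries of block $j$ with $\varepsilon\nabla h_j/(H\gamma)$.

We have $\theta^{-2}\le\omega^2+64H^4/\omega^2$. By Lemma B.3 and the assumption on $d$, with probability at least $0.95$ every query of every block $j$ is $j$-good. On that event, Lemma B.1 and induction on the rounds show that the real and virtual runs coincide.

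Given the seed, the virtual output $w$ depends only on $v_1,\dots,v_{H-1}$. By (7) below, $|\langle v_H,w\rangle|\le\theta\|P_{H-1}w\|$ with probability at least $0.95$. In that case $f(w)>\varepsilon$, by Lemma B.2.

The protocol thus fails with probability at least $0.9$ on a random frame, and hence on some fixed frame. This proves
$$T^*>(H-1)(\tau+1)\ge(\tau+1)\Gamma/192.$$

**The term $n$.** Every $(\tau,b)$-protocol can be simulated by a $(0,b')$-protocol for any $b'>0$, by placing both messages in the anchor. Choose $b'$ so that $\omega'=n^{3/2}/Q$, which lies in $[1,n^{3/2}]$. Our assumption on $d$ suffices for the preceding argument with these parameters. It gives $T^*\ge n/192$.

**The statistical term.** We use the standard two-point argument. Let $\varphi(s)=s^2/2$ for $|s|\le R$, and $\varphi(s)=R|s|-R^2/2$ otherwise. Since $Q\ge4$, the functions $f_\pm(w)=4\varepsilon R^{-2}\varphi(w_1\mp R)$ are admissible. Their sets of $\varepsilon$-optimal points are disjoint, and their gradients differ by at most $8\varepsilon/R$.

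Add $\mathcal N(0,\sigma^2)$ noise to the first coordinate of each reply. The two transcripts of a $T$-round protocol then have KL divergence at most $32ST\varepsilon^2/(\sigma^2R^2)$. Success on both instances requires total variation distance at least $1/3$. Pinsker's inequality gives $T^*\ge\sigma^2R^2/(144S\varepsilon^2)$. ∎

### B.1 Technical Lemmata

The first lemma shows that a good query reveals no later direction.

**Lemma B.1.** *If $x$ is $j$-good, then $\nabla h(x)=\nabla h_j(x)$.*

*Proof.* Let $(p,u)$ maximize $\Psi_x$ over $\mathcal D_j$. This set contains the feasible sets of both $h$ and $h_j$, so it suffices to show that $(p,u)$ belongs to both. Put $\ell=\|P_jx\|$ and $\nu=P_jx/\ell$, with $\nu=0$ if $\ell=0$.

Replace the component $P_ju$ of $u$ by $\langle u,\nu\rangle\nu$. This preserves $\langle u,x\rangle$ and $\langle u,v_i\rangle$ for $i\le j$, and it does not increase $\|u\|$. By uniqueness of the maximizer, $P_ju=\langle u,\nu\rangle\nu$. For $i>j$, it follows that
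$$|\langle u,v_i\rangle|\le\theta\|u\|\le\theta cH|p|\le\frac{|p|}{2H}.$$
So $(p,u)\in\mathcal D_H$.

Now suppose that $p_k>0$ for some $k>j$. Move mass $t\in(0,p_k]$ from $p_k$ to $p_j$, and add $tc\nu$ to $u$. The permitted norm of $u$ grows by at least $tc$, while $|p|$ and $\langle u,v_i\rangle$ for $i\le j$ are unchanged. The pair therefore stays in $\mathcal D_j$. The derivative of $\Psi_x$ at $t=0$ is
$$(a_j-a_k)+\big(c\ell-\langle v_j,x\rangle+\langle v_k,x\rangle\big)-\frac{p_j-p_k+c\langle u,\nu\rangle}\lambda.$$
The middle term is nonnegative by (5), since $\theta\le c/2=2/\omega$. So the derivative is at least $\gamma-(1+c^2H)/\lambda=\gamma/2>0$. This contradicts optimality. Hence $p_k=0$ for all $k>j$. ∎

**Lemma B.2.** *If $|\langle v_H,x\rangle|\le\theta\|P_{H-1}x\|$, then $h(x)>H\gamma$.*

*Proof.* Define $\ell$ and $\nu$ as above, with $j=H-1$. Take $p=(0,\dots,0,1)$ and $u=c\nu$. This pair lies in $\mathcal D_H$, because $c\theta\le1/(2H)$. Therefore
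$$h(x)\ge(H+1)\gamma+(c-\theta)\ell-\frac{1+c^2}{2\lambda}\ge\Big(H+\frac34\Big)\gamma.\qquad∎$$

The last lemma is the only place where the bit budget enters.

**Lemma B.3.** *Let $\theta\in(0,1]$ in (5) be arbitrary, and let $d>H$. Run a $(\tau,b)$-protocol for at most $H$ blocks of $\tau+1$ rounds. Suppose that the queries of block $j$ are answered by a map that depends only on $v_1,\dots,v_j$. Then the probability that some query of some block $j$ is not $j$-good is at most*
$$SH(\tau+1)\Big[\exp\Big(\frac{2H}{\omega^2}-\frac d{2(1+\omega^2)}\Big)+2H\exp\Big(-\frac{\theta^2(d-H)}4\Big)\Big].$$

*Proof.* Let $v$ be uniform on the unit sphere of $\mathbb R^N$, let $y\in\mathbb R^N$ be fixed, and let $a>0$. Then
$$\mathbb P\big(\langle v,y\rangle>a\|y-\langle v,y\rangle v\|\big)\le(1+a^2)^{-(N-1)/2}.\tag{6}$$
Indeed, for $y\ne0$ the left-hand side equals $\mathbb P(G_1>a\|G'\|)$, where $(G_1,G')$ is standard Gaussian in $\mathbb R\times\mathbb R^{N-1}$. This is at most $\mathbb E\exp(-a^2\|G'\|^2/2)$, which is the right-hand side.

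Fix the seed and a client of block $j$, and let $x$ be its query. The client's anchor uses only replies from earlier blocks. Given $v_1,\dots,v_{j-1}$, the point $x$ therefore lies in a fixed list of at most $2^{bd}$ points, while $v_j$ is uniform on the unit sphere in the range of $P_{j-1}$. By (6) and a union bound over the list, the first condition in (5) fails with probability at most
$$2^{bd}\Big(1+\frac4{\omega^2}\Big)^{-\frac{d-H}2}=\Big(1+\frac3{1+\omega^2}\Big)^{-\frac d2}\Big(1+\frac4{\omega^2}\Big)^{\frac H2}\le\exp\Big(\frac{2H}{\omega^2}-\frac d{2(1+\omega^2)}\Big).$$
Here we used $4^b=1+\omega^{-2}$ and $\ln(1+3s)\ge s$ on $[0,1]$.

The query $x$ is determined by $v_1,\dots,v_j$. For any point determined by these vectors and any $i>j$, inequality (6) in the range of $P_j$ gives
$$\mathbb P\big(|\langle v_i,x\rangle|>\theta\|P_jx\|\big)\le2(1+\theta^2)^{-(d-H)/2}\le2e^{-\theta^2(d-H)/4}.\tag{7}$$
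A union bound over $i$ and over the clients completes the proof. ∎

## C. Proof of Theorem 4.1

**The compressor.** Let $\bar\omega=12\cdot2^{-b}$. We need a code $\mathcal C$ such that
$$\|\mathcal C(\Delta)-\Delta\|\le\bar\omega\|\Delta\|+R/T\qquad\text{whenever }\|\Delta\|\le2R.$$
If $\bar\omega\ge1$, take $\mathcal C=0$. Otherwise, send the smallest radius $2^{1-i}R\ge\|\Delta\|$ with $0\le i\le\lceil\log_2T\rceil$. Then send the nearest point of an $(\bar\omega/2)$-net of the unit ball, scaled to that radius. There is such a net with at most $(1+4/\bar\omega)^d\le2^{(b-1)d}$ points, so the budget is met once $2^d\ge\log_2T+2$.

**Upper bound.** Run (1) from $z_0=\bar z_0=0$, with $\kappa=1/(\tau+1)$ and with $g_t$ the reply of round $t$. The anchor is $A_t=\bar z_{\max\{0,t-1-\tau\}}$, and the client uses $\hat w_t=\Pi(A_t+\mathcal C(z_{t-1}-A_t))$.

By Lemma A.3(b), $\sum_t\|z_{t-1}-A_t\|\le2\sum_te_t$. By convexity, for every $u\in\mathbb B$,
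$$f_t(\hat w_t)-f_t(u)\le\langle g_t,z_t-u\rangle+M\|s_t\|+M\|\hat w_t-z_{t-1}\|.$$
Summing and applying Lemma A.3(a), the regret is at most
$$\frac{R^2}\eta+\sum_t\Big(M\|s_t\|-\frac{\|s_t\|^2}{2\eta}\Big)+\sum_t\Big(2\bar\omega Me_t-\frac{\kappa e_t^2}{2\eta}\Big)+MR.$$
Maximizing each summand bounds this by
$$\frac{R^2}\eta+\eta TM^2\Big(\frac12+2\bar\omega^2(\tau+1)\Big)+MR.$$
Optimizing $\eta$ gives the claim.

**Lower bound.** Linear losses $\pm Mw_1$ with independent random signs give the standard bound $\Omega(MR\sqrt T)$. For the delay term, let
$$H=\Big\lfloor\frac T{\tau+1}\Big\rfloor,\qquad\mu=\min\Big\{1,\frac\omega2\Big\}\ge2^{-b-1},\qquad\theta=\frac\mu{2H}.$$
With a random frame as in Appendix B, define
$$W_j(x)=\max\{\langle u,x\rangle:\|u\|\le1,\ |\langle u,v_i\rangle|\le\theta\text{ for }i\le j\}.$$
Divide the first $H(\tau+1)$ rounds into $H$ equal blocks. In block $j$, use the $M$-Lipschitz loss $\frac M2(W_H(x)-\mu\langle v_j,x\rangle)$. Its selected subgradient is $\frac M2(u-\mu v_j)$, where $u$ is the maximizer of least norm. In the remaining rounds, use the zero loss.

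Let $x$ be $j$-good, and define $\ell,\nu$ as in Lemma B.1. The projection argument of that lemma shows that the least-norm maximizer for $W_j(x)$ satisfies $P_ju=\langle u,\nu\rangle\nu$. It is therefore feasible for $W_H(x)$, and is the least-norm maximizer there too.

Apply Lemma B.3 to the virtual run that uses $W_j$ in block $j$. With probability tending to one as $d\to\infty$, uniformly over protocols, the real run agrees with it and all queries of each block $j$ are $j$-good.

At a $j$-good point, $u=\nu$ is feasible, so $W_H(x)\ge\ell\ge\mu\langle v_j,x\rangle$. The protocol's losses are thus nonnegative. On the other hand, $x^*=\frac R{\sqrt H}\sum_kv_k$ has $W_H(x^*)\le\mu R/(2\sqrt H)$. Its loss is at most $-M\mu R/(4\sqrt H)$ in every round of every block. Since $H(\tau+1)\ge T/2$, the realized regret on this event is at least
$$\frac{M\mu R}4(\tau+1)\sqrt H\ge\frac{M\mu R}4\sqrt{\frac{T(\tau+1)}2}.$$
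Outside the event, it is at least $-2MRT$. For large $d$, some fixed frame therefore gives regret $\Omega\big(MR\,2^{-b}\sqrt{T(\tau+1)}\big)$. ∎

## D. Future Work

Several cases remain open.

1. For smooth objectives with both $S\ll Q$ and $\sigma^2\ll\beta\varepsilon$, our bounds differ by the additive term $Q^2/S$. We do not claim that this term is necessary.
2. As in the analysis of DoCoFL, each client computes one gradient. Our lower bounds do not cover clients that take several local steps.
3. The lower bounds require a dimension that is large relative to the other parameters.
4. We count bits and rounds, not computation. The encoders used here search exponentially large lists, and we have not evaluated tethered forecasts with practical compressors.
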